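# Tight Bounds for Deterministic Distributed Vertex Cover with Constant-Size Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni, Könemann and Panconesi gave a randomized distributed 2-approximation for vertex cover which, for bounded weights, takes O(log n) rounds and sends messages of constant size. We prove that every deterministic algorithm with messages of constant size needs Ω(log n) rounds. This holds on unweighted bipartite graphs whose nodes know n and have distinct identifiers from {1,…,n}, but do not initially know the identifiers of their neighbors. In this model we determine the round complexity for every approximation ratio between 2 and n. For instance, it is Θ(log n/log log n) for every constant ratio above 2. The lower bound of Kuhn, Moscibroda and Wattenhofer is Ω(√(log n/log log n)).

The proof combines a small explicit hard graph with an expansion of nodes into micro-nodes that makes identifiers useless. The same graph gives lower bounds in terms of the maximum degree Δ for randomized algorithms with unbounded messages, when n is large enough relative to Δ. These are tight for every ratio 2+ε with 1/Δ ≤ ε ≤ Δ, and give Ω(log Δ) for ratio 2.

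**Key Words and Phrases:** Approximation algorithms, distributed algorithms, lower bounds, bit complexity, vertex cover

## 1. INTRODUCTION

A vertex cover of a graph G = (V,E) is a set of nodes that meets every edge. Given node weights in {1,…,W}, a cover is α-approximate if its weight is at most α times the minimum. Ratio 2 is achievable in linear sequential time [Bar-Yehuda and Even 1981]. Under the Unique Games Conjecture, every smaller constant ratio is NP-hard to achieve [Khot and Regev 2008].

In a distributed system, Khuller et al. [1994] obtain ratio 2+ε in O(log n log(1/ε)) rounds. Grandoni et al. [2008] obtain ratio 2 in O(log n + log Ŵ) expected rounds, where Ŵ is the average weight. Their messages have O(log W) bits, *independently of n*. Koufogiannakis and Young [2011] removed the weights from the round bound. Deterministically, O(log Δ/log log Δ) rounds suffice for constant ε > 0, where Δ is the maximum degree [Bar-Yehuda et al. 2017]. For ratio 2 and polynomial weights, O(log n) rounds suffice when n and W are known [Ben-Basat et al. 2019].

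On the negative side, Kuhn et al. [2016] proved that every constant ratio requires Ω(√(log n/log log n)) rounds in terms of n, and Ω(log Δ/log log Δ) rounds in terms of Δ; see also [Coupette and Lenzen 2021]. The square root appears because their graphs need large girth. Stronger bounds are known for two problems that yield a 2-approximate cover:

- Maximal matching needs Ω(min{log Δ, √log n}) randomized rounds [Khoury and Schild 2025].
- Maximal fractional matching needs Ω(Δ) deterministic rounds, if the round bound may not depend on n [Göös et al. 2017].

Neither statement gives a lower bound for vertex cover.

We ask how far the term log n can be reduced when messages are as short as those of Grandoni et al. For deterministic algorithms and bounded weights we answer this for all ratios at once. For ε ≥ 0 and N ≥ 2, let

$$\lambda=\ln\Big(1+\frac2\varepsilon\Big),\qquad R(N,\varepsilon)=\frac{\ln N}{\ln\big(2+(\ln N)/\lambda\big)},$$

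with λ = ∞ when ε = 0. The main cases are as follows.

| Range of ε | R(N,ε) |
|---|---|
| $0\le\varepsilon\le N^{-\Omega(1)}$ | Θ(log N) |
| $2^{-(\log N)^{0.99}}\le\varepsilon\le(\log N)^{O(1)}$ | Θ(log N/log log N) |
| $\log N\le\varepsilon\le N$ | Θ(log N/log ε) |

All constants hidden in the next three statements are absolute.

**Theorem 1.1.** *Let ε ≥ 0. Suppose that a deterministic algorithm, given n, computes a (2+ε)-approximate vertex cover in T rounds on all unweighted bipartite graphs with at most n nodes.*

*(a) If the nodes have distinct identifiers from {1,…,n}, do not initially know those of their neighbors, and send messages of at most B bits, then*

$$T+2=\Omega\big(\min\{R(n,\varepsilon),\ (\log n)/B\}\big).$$

*(b) If the nodes have no identifiers, then T+2 = Ω(R(n,ε)) for any message size.*

Thus, with constant-size messages, ratio 2 takes Ω(log n) deterministic rounds. With messages of O(log W) bits and polylogarithmic W, every polylogarithmic ratio takes Ω(log n/log log n) deterministic rounds.

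Theorem 1.1 does not cover randomized algorithms, such as that of Grandoni et al. itself, and part (a) gives nothing for messages of Θ(log n) bits. Some restriction is necessary: with randomness and unbounded messages, O(log n/(log log n)²) rounds suffice for constant ε > 0 [Davies-Peck 2026]. In terms of the degree, however, the same trade-off holds without either restriction.

**Theorem 1.2.** *There is a constant c for which the following holds. Let ε ≥ 0, Δ ≥ 2 and $n\ge\Delta^{c\ln\Delta}$. Suppose that a randomized T-round algorithm, with identifiers and unbounded messages, computes a (2+ε)-approximate vertex cover with probability at least 1−1/n on all unweighted bipartite graphs with at most n nodes and degrees at most Δ. Then T+2 = Ω(R(Δ,ε)).*

In particular, ratio 2 needs Ω(log Δ) rounds. In terms of Δ it is therefore strictly harder than any constant ratio above 2.

Both theorems are matched by a version of the algorithm of Ben-Basat et al. [2019]. We include it only to verify the message size and the full range of ε.

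**Proposition 1.3.** *If all nodes know a common number N ≥ max{2,Δ,W}, and ε ≥ 1/N, then a (2+ε)-approximate weighted vertex cover can be computed deterministically in O(1+R(N,ε)) rounds, with one-bit messages and without identifiers.*

For N = nW and ε = 1/N the additive error is below 1, so the cover is 2-approximate. Hence, for unit weights and 0 ≤ ε ≤ n, the complexity is Θ(R(n,ε)), up to an additive constant, in case (a) with B = O(1) and in case (b). Taking N = Δ shows that Theorem 1.2 is tight in the same sense for 1/Δ ≤ ε ≤ Δ.

The lower bounds rest on two ideas. The first is a graph whose nodes carry words, and in which each round reveals one more letter of a node's own word. Every node has a neighbor whose word differs only in the last letter, so a fast anonymous algorithm must select all nodes. Hiding a few edges among many goes back to Kuhn et al. [2016], and forcing an output through a neighbor with the same view is used by Göös et al. [2017]. What we gain is size: for ratio 2 our graph has only $2^{O(T)}$ nodes.

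The second idea is to expand every node into micro-nodes. Grandoni et al. do so to remove weights, whereas we do so to remove identifiers. We wire the micro-nodes so that each one sees an execution in which *all* nodes have its own identifier. Identifiers are commonly removed by Ramsey's theorem [Göös et al. 2013], which needs a range far too large for our purpose. Cutting and pasting edges with equal transcripts is familiar on chains and rings [Dinitz et al. 2008]. Here the degree is polynomial in n, and we use sunflowers to paste all edges simultaneously.

Section 2 fixes the model. Section 3 constructs the hard graph and treats anonymous networks. Sections 4 and 5 deal with identifiers and with randomness, respectively. Section 6 gives the matching algorithm.

## 2. PRELIMINARIES

Computation proceeds in synchronous rounds on a simple graph. A node of degree k addresses its edges by *ports* 1,…,k. Initially it knows its degree, its weight, its identifier if it has one, and global parameters such as n and ε. In each round it may send a different message through each port. A message of at most B bits, B ≥ 1, may be empty, so there are fewer than $2^{B+1}$ possible messages. Local computation is unrestricted.

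After T rounds each node decides whether it is *selected*. An algorithm must work for every port numbering and every assignment of distinct identifiers from [n] = {1,…,n}. We extend it arbitrarily, respecting T and B, to histories that never occur on legal inputs.

We treat n as an upper bound on the number of nodes. Knowing the exact number does not help, since graphs can be padded with isolated nodes. By opt(G) we denote the minimum weight of a vertex cover of G.

We use two classical results.

- *Sunflower lemma* [Erdős and Rado 1960]. Among more than $k!(p-1)^k$ distinct sets of size k, there are p whose pairwise intersections all equal the same set, called the kernel.
- *Regular graphs of large girth* [Erdős and Sachs 1963]. For Q,g ≥ 3 there is a Q-regular graph of girth at least g with $Q^{O(g)}$ nodes. Its bipartite double cover has the same properties and, by König's theorem, a proper edge coloring with Q colors.

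In the lower bounds, the parameters are always

$$m=T+2,\qquad q=2+\lfloor 4m/\lambda\rfloor. \tag{1}$$

Each proof ends with the following calculation.

**Lemma 2.1.** *If ln N = O(m ln q), then m = Ω(R(N,ε)). If ln N = O(m(B+ln q)), then m = Ω(min{R(N,ε), (log N)/B}).*

*Proof.* Since R(N,ε) ≤ log₂N, we may assume m ≤ ln N. Then

$$q\le 2+4(\ln N)/\lambda\le\big(2+(\ln N)/\lambda\big)^2 .$$

So ln q ≤ 2(ln N)/R(N,ε), and both claims follow. ∎

## 3. A LOWER BOUND FOR ANONYMOUS NETWORKS

A *word* is an element of $([q]\cup\{\ast\})^m$, and a *pattern* is an element of $[q]^m$. Fix an integer d ≥ 1. We use $Q=dq^m$ *colors*, d for each pattern, and write $c_1\cdots c_m$ for the pattern of color c. Until Section 5 we take d = 1.

For a word x and a color c, let ℓ(x,c) be the largest j ∈ {0,…,m} such that

$$x_i\in\{c_i,\ast\}\quad\text{for all } i\le j.$$

Color c is *present* at x if ℓ = ℓ(x,c) ≥ 1. In that case, let $x^c$ be the word obtained from x by switching the letter in position ℓ from $c_\ell$ to ∗, or from ∗ to $c_\ell$. For example, the pattern 121 exchanges the words 1∗2 and 122.

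The switch does not change ℓ(x,c). Hence c is present at $x^c$, and $(x^c)^c=x$.

Let Y be a Q-regular graph properly edge-colored with our colors, and let $y^c$ be the neighbor of y along color c. The graph G(Y) has a node (x,y) for every word x and every node y of Y. For every color c present at x, an edge of color c joins

$$(x,y)\quad\text{and}\quad(x^c,y^c).$$

Each node numbers its ports according to a fixed order of the colors. The degree of (x,y), and the correspondence between its ports and colors, depend only on $x_1$.

The graph G(Y) has degrees between 1 and Q, and it is simple if Y is. It is bipartite, because every edge changes the parity of the number of stars. One of the two sides is smaller than the other.

**Lemma 3.1.** *If G(Y) has N nodes, then $(2+\varepsilon)\,\mathrm{opt}(G(Y))\le(1-3^{-m}/2)\,N$.*

*Proof.* Let θ = (q−1)/(q+1) ≥ 1/3. There are $((q+1)^m-(q-1)^m)/2$ words with an odd number of stars. The corresponding nodes form a cover, so $\mathrm{opt}\le(1-\theta^m)N/2$.

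By (1), ln(1/θ) ≤ 2/(q−1) ≤ λ/(2m), which gives $e^{-\lambda}\le\theta^{2m}$. Since $2+\varepsilon=2/(1-e^{-\lambda})$,

$$\frac{(2+\varepsilon)\,\mathrm{opt}}{N}\le\frac{1-\theta^m}{1-\theta^{2m}}=\frac1{1+\theta^m}\le1-\frac{\theta^m}{2}\le 1-\frac{3^{-m}}2 .\qquad∎$$

The next lemma says that a node learns at most one letter per round. The inputs ι will be needed in Section 5.

**Lemma 3.2.** *Run a deterministic algorithm without identifiers on G(Y), giving node (x,y) an additional input ι(y). Let 0 ≤ r ≤ m−1, and let x and x′ agree in their first r+1 letters. If y = y′, or if ι is constant, then (x,y) and (x′,y′) are in the same state after r rounds.*

*Proof.* We use induction on r. Since $x_1=x'_1$, the two nodes have the same degree and the same colors on the same ports. They also have the same input. This settles r = 0.

Let r ≥ 1. By induction, the two nodes have the same state after r−1 rounds. Consider a color c present at both. The first r+1 letters of x determine min{ℓ(x,c), r+1}, so this value is the same for x and x′. If it is at most r, then c switches the same letter of both words. Otherwise c changes none of the first r letters of either word. In both cases $x^c$ and $(x')^c$ agree in their first r letters.

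By induction, the neighbors $(x^c,y^c)$ and $((x')^c,(y')^c)$ have the same state after r−1 rounds. As r ≥ 1, they use the same port for color c. They therefore send the same message along color c in round r. This holds for every c, so the states of the two nodes remain equal. ∎

**Lemma 3.3.** *If a deterministic anonymous T-round algorithm outputs a vertex cover of G(Y), then it selects all nodes. In particular, the cover is not (2+ε)-approximate.*

*Proof.* Consider a node (x,y). Choose a color c whose pattern agrees with all letters of x other than stars. Then ℓ(x,c) = m, so x and $x^c$ agree in their first m−1 = T+1 letters. By Lemma 3.2, the adjacent nodes (x,y) and $(x^c,y^c)$ make the same decision. Hence both are selected. The second claim follows from Lemma 3.1. ∎

Let $G_0=G(K_{Q,Q})$, with d = 1. This graph has $2q^m(q+1)^m\le q^{4m}$ nodes. By Lemma 3.3, an algorithm as in Theorem 1.1(b) can exist only if $n<q^{4m}$. Lemma 2.1 now gives Theorem 1.1(b).

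## 4. REMOVING IDENTIFIERS VIA MICRO-NODES

Let 𝒜 be a deterministic T-round algorithm that uses identifiers and messages of at most B bits. For i ∈ [n], let $\mathcal A_i$ be the anonymous algorithm in which every node runs 𝒜 with identifier i. We show that if all the $\mathcal A_i$ fail on a small graph, then 𝒜 fails on a legal input.

We need disjoint sets of identifiers that behave alike in aggregate. Sunflowers were used to find disjoint sets with equal sums by Erdős and Sárközy [1992].

**Lemma 4.1.** *Let p ≥ 2 and M ≥ 1. Let $z_i\in\{0,1\}^M$ for i ∈ J, where |J| ≥ 2pM³. Then J has p disjoint nonempty subsets, all of the same size, on which the vectors $z_i$ have the same sum.*

*Proof.* There are at least $(|J|/M)^M\ge(2pM^2)^M$ subsets of J of size M. Their sums take at most $(M+1)^M\le(2M)^M$ values. So some sum is shared by at least $(pM)^M>M!(p-1)^M$ subsets. By the sunflower lemma, p of them form a sunflower. Removing the kernel from each leaves disjoint sets with equal sizes and equal sums. They are nonempty because the original sets are distinct. ∎

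**Lemma 4.2.** *Suppose that 𝒜 computes an α-approximate vertex cover on all unweighted bipartite graphs with at most n nodes. Let G be a port-numbered bipartite graph with N nodes, none of them isolated. If*

$$n\ge32\,N^7\,2^{6T(B+1)},$$

*then some $\mathcal A_i$ computes an α-approximate vertex cover of G.*

*Proof.* Assume that none does. Then there is a set J of at least n/2 identifiers such that one of the following holds:

(i) for every i ∈ J, the output of $\mathcal A_i$ on G is not a cover;

(ii) for every i ∈ J, algorithm $\mathcal A_i$ selects more than α·opt(G) nodes of G.

Fix an order of the two endpoints of every edge of G. The *record* of i on an edge e describes the run of $\mathcal A_i$ on G. It lists the message sent in each direction of e in each round, and the decisions of both endpoints. There are at most $4\cdot2^{2T(B+1)}$ possible records.

Let $z_i$ have one coordinate for each pair (e,ρ) of an edge and a possible record. This coordinate is 1 if the record of i on e is ρ, and 0 otherwise. The number of coordinates is $M\le2N^2\,2^{2T(B+1)}$, so |J| ≥ 2NM³.

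Lemma 4.1, with p = N, gives disjoint sets $S_v\subseteq J$, one for each node v of G, of a common size k ≥ 1. They have the following property.

(★) *For every edge e and record ρ, the number of i ∈ $S_v$ with record ρ on e is the same for all nodes v.*

We now build a graph H. Node v is replaced by k micro-nodes v(i), for $i\in S_v$, and v(i) receives identifier i. For each edge e = uv, property (★) gives a bijection from $S_v$ to $S_u$ that preserves the record on e. Whenever it maps i to j, we join v(i) to u(j), using the ports that e has at v and at u.

Thus H is a covering graph of G in the sense of Angluin [1980]. It is simple and bipartite. Its identifiers are distinct elements of [n], so it is a legal input. The micro-nodes of a cover of G form a cover of H, whence opt(H) ≤ k·opt(G).

We claim that, after each round of 𝒜 on H, micro-node v(i) is in the state that v has in the run of $\mathcal A_i$ on G. Initially they have the same identifier and degree. Suppose the claim holds before some round, and let u(j) be the neighbor of v(i) over e = uv. Then u(j) sends to v(i) the message that u sends over e in this round of $\mathcal A_j$. Since i and j have the same record on e, this is also the message that u sends over e in this round of $\mathcal A_i$. This proves the claim.

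In case (i), take any identifier in any of the sets. It has, on some edge e = uv, a record ρ in which neither endpoint is selected. By (★), some $i\in S_v$ has record ρ on e, and so does its partner $j\in S_u$. By the claim, 𝒜 leaves the edge v(i)u(j) uncovered.

In case (ii), let S be one of the sets $S_v$. The decision of a node is part of the record on each incident edge. By the claim and (★), the number of nodes that 𝒜 selects in H is

$$\sum_v\big|\{i\in S_v:\mathcal A_i\text{ selects }v\}\big|=\sum_v\big|\{i\in S:\mathcal A_i\text{ selects }v\}\big|>k\,\alpha\,\mathrm{opt}(G)\ge\alpha\,\mathrm{opt}(H).$$

Both cases contradict the correctness of 𝒜. ∎

Let 𝒜 be as in Theorem 1.1(a). By Lemma 3.3, no $\mathcal A_i$ computes a (2+ε)-approximate cover of $G_0$. Lemma 4.2 therefore implies

$$n<32\,q^{28m}\,2^{6T(B+1)}.$$

Hence ln n = O(m(B+ln q)), and Lemma 2.1 gives Theorem 1.1(a).

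## 5. RANDOMIZED ALGORITHMS

With randomness, two neighbors with the same view can make different decisions. To keep almost all nodes in the cover, we give every node many such neighbors. In this section we set

$$\delta=3^{-m}/8,\qquad d=2/\delta^2=128\cdot9^m .$$

Since m ≥ 2, we have $Q=dq^m\le q^{8m}$.

Suppose that the ball of radius m around y in Y is a tree. A non-backtracking walk from (x,y) is determined by its sequence of colors, and it projects to the non-backtracking walk from y with the same colors. So the ball of radius m around (x,y) projects injectively into Y, and is a tree as well. Its shape and port numbers depend only on x.

Fix an algorithm as in Theorem 1.2. Give the nodes of this tree uniformly random distinct identifiers from [n] and independent coins. Let $p_x$ be the probability that the root (x,y) is not selected.

We bound $p_x$ by the standard comparison with a random regular graph, whose independent sets are small [Bollobás 1981].

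**Lemma 5.1.** *Let $s=Q^{m+1}$. If Q ≤ Δ and n ≥ (s²+1)/δ, then $p_x\le2\delta$ for every word x.*

*Proof.* Let Y consist of Q independent uniformly random perfect matchings on ν nodes, one for each color. We let the even number ν tend to infinity with all other parameters fixed. Parallel edges do not affect Lemma 3.2.

Give each y an independent input ι(y), consisting of a uniform element of [n] and a sequence of coins. Run the algorithm for T rounds on G(Y), letting each node (x′,y) take its identifier and coins from ι(y). This is not a legal input, but it is legal around most nodes.

Call y *good* if its ball of radius m in Y is a tree with distinct identifiers. The ball has at most s nodes, so y is good with probability at least 1−s²/n−o(1).

Condition on y being good. The ball of radius m = T+2 around (x,y) is then a tree with uniformly random distinct identifiers and independent coins. Taken on its own, with the ports of its leaves renumbered, it is a legal input. On that input, the root and its neighbors decide as they do in G(Y). Hence the root is unselected with probability $p_x$, and it has an uncovered edge with probability at most 1/n.

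Let I be the set of all y such that (x,y) is unselected and all its neighbors are selected. We have shown that

$$\mathrm E|I|/\nu\ \ge\ p_x-(s^2+1)/n-o(1)\ \ge\ p_x-\delta-o(1). \tag{2}$$

Fix d colors c with ℓ(x,c) = m. We claim that I contains no edge of these colors. Suppose that y and $y^c$ both lie in I. The words x and $x^c$ agree in their first T+1 letters. By Lemma 3.2, $(x^c,y^c)$ decides as $(x,y^c)$ does, so it is unselected. But it is a neighbor of (x,y), contrary to y ∈ I.

Now fix a set of k nodes of Y, and expose their partners in one random matching, one at a time. If the first j partners lie outside the set, the next lies inside with probability at least (k−j−1)/ν. So the set contains no edge of the matching with probability at most exp(−k(k−1)/(2ν)).

For k ≥ δν, the set therefore avoids all d matchings with probability at most $e^{-\nu+O(d)}$. There are at most $2^\nu$ sets, so |I| < δν with probability 1−o(1). Together with (2), this gives $p_x\le2\delta$. ∎

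*Proof of Theorem 1.2.* If m > ln Δ, there is nothing to prove. If Q > Δ, then ln Δ < 8m ln q, and Lemma 2.1 applies. We show that the remaining case, m ≤ ln Δ and Q ≤ Δ, is impossible.

Choose Y with girth at least 2m+2 and $Q^{O(m)}$ nodes. Both the number N of nodes of G(Y) and the quantity (s²+1)/δ are $Q^{O(m)}$. So both are at most n if the constant c is large enough.

Run the algorithm on G(Y) with uniformly random distinct identifiers. By Lemma 5.1, it selects at least (1−2δ)N nodes in expectation. By its guarantee and Lemma 3.1, the expectation is at most

$$(2+\varepsilon)\,\mathrm{opt}+N/n\le(1-4\delta)N+\delta N=(1-3\delta)N.$$

This is a contradiction. ∎

## 6. A MATCHING ALGORITHM

The algorithm and its analysis follow Ben-Basat et al. [2019]. We start all edges from a common value, so that no number is ever transmitted.

Let L = ln N and $\beta=\sqrt{2+L/\lambda}$. Each edge e has a value $y_e$, initially 0, and a *bid* $b_e$, initially 1/(4N). An edge is *active* until one of its endpoints is selected. Each node v has a residual weight $w'_v=w_v-\sum_{e\ni v}y_e$ and a *scale* $h_v$, initially $w_v$. Let b(v) be the sum of the bids on the active edges at v.

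Nodes with active edges repeat the following phase.

1. Node v is *slow* if $\beta\,b(v)>h_v/4$. Every active edge with no slow endpoint multiplies its bid by β.
2. Every active edge adds $b_e$ to $y_e$.
3. If $w'_v\le h_v/2$, then v halves $h_v$ and the bids of its active edges. A bid is halved twice if both endpoints do so.
4. If $w'_v\le e^{-\lambda}w_v$, then v is selected.

Both endpoints of an edge can maintain its variables if each node sends one bit in each of steps 1, 3 and 4.

**Lemma 6.1.** *After every phase, $h_v/2<w'_v\le h_v$ and $b(v)\le h_v/4$. When no edge is active, the selected nodes form a (2+ε)-approximate cover.*

*Proof.* The inequalities hold initially, since $N\ge\Delta$ and $w_v\ge1$. Step 1 preserves $b(v)\le h_v/4$, because bids at v grow only if v is not slow. After step 2 we thus have $w'_v>h_v/4$, and step 3 restores the inequalities.

In particular, $\sum_{e\ni v}y_e\le w_v$ for all v. Summing over an optimal cover gives $\sum_e y_e\le\mathrm{opt}$. A selected node satisfies

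$$\sum_{e\ni v}y_e\ge(1-e^{-\lambda})w_v=\frac{2w_v}{2+\varepsilon}.$$

The selected nodes therefore weigh at most $(2+\varepsilon)\sum_e y_e\le(2+\varepsilon)\,\mathrm{opt}$. ∎

**Lemma 6.2.** *No edge is active after O(1+R(N,ε)) phases.*

*Proof.* Consider an edge e that is still active after some phase. In each phase so far, either its bid was multiplied by β or one of its endpoints was slow.

Suppose that the bid was multiplied k times. Each endpoint v still has $h_v\ge w'_v>e^{-\lambda}w_v$, which limits the halvings due to v. Hence

$$\frac{\beta^k e^{-2\lambda}}{4N}\le b_e\le\frac N4,$$

and k ≤ 2(L+λ)/ln β.

In a phase where v is slow, its residual weight drops by more than $h_v/(4\beta)\ge w'_v/(4\beta)$. So each endpoint of e has been slow fewer than 4βλ times.

The number of phases is therefore at most 1+2(L+λ)/ln β+8βλ. Since ε ≥ 1/N, we have λ = O(L), and βλ = (2λ+L)/β = O(L/ln β). Finally, L/ln β = 2R(N,ε). ∎

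Proposition 1.3 follows from Lemmas 6.1 and 6.2.
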